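# Identification with quasi-IVs without joint relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc and Beyhum (2024) identify a quantile model with a discrete endogenous treatment from two quasi-instrumental variables (quasi-IVs), one excluded and the other exogenous. Their theorem requires joint relevance: a matrix of selection probabilities must have full rank at every quantile. I prove global point identification under a hierarchy of relevance conditions whose first level is their assumption. The higher levels cover models in which the matrix is rank deficient at every quantile: the quasi-IVs need not interact, the excluded one need not affect selection, and there may be fewer equations than unknowns. For analytic densities, a rank condition pooled across quantiles gives local identification, and its threshold is sharp. When the treatment and the exogenous quasi-IV are binary, I obtain a necessary and sufficient condition for local identification.

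## 1 Introduction

The effect of a treatment $D$ on an outcome $Y$ is hard to measure when both depend on an unobservable $U$. An instrument solves the problem only if it is both exogenous and excluded. Bruneel-Zupanc and Beyhum (2024), henceforth BZB, show that these two properties can be carried by different variables. Their $Z$ is excluded from the outcome equation but may depend on $U$. Their $W$ is independent of $U$ given $Z$ but may affect $Y$ directly.

The price is a stronger first stage. BZB's main result, their Theorem 1, identifies a quantile model with rank invariance when a matrix $M(u)$ of selection probabilities has full column rank for every $u\in[0,1]$. With binary $D$ and $W$, this requires that $Z$ affect selection given $U$, and that its effect vary with $W$.

This paper shows that this price often need not be paid, within the same model. There are three results.

First, Theorem 1 gives global point identification, with a stability bound, under *relevance of order $r$*. Order one is BZB's condition. Higher orders allow selection probabilities that are additive in $W$ and $Z$, or that do not depend on $Z$ at all. In the latter case, a binary $W$ and a four-valued $Z$ can identify the effects of arbitrarily many treatments.

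Second, Theorem 2 dispenses with conditions at individual quantiles. When densities are analytic, a rank condition pooled over all quantiles gives local identification, and only finitely many solutions satisfy that condition.

Third, Theorem 3 treats binary $D$ and $W$ with any finite $Z$. Among models with positive analytic densities, it lists exactly those that are not locally identified.

The intuition is as follows. A false solution displaces the rank $U$ by an amount $x_{dw}$ that depends on $(D,W)=(d,w)$. The matrix $M(u)$ checks only whether the *mean* displacement is balanced across values of $W$. Conditional independence also restricts higher moments of the displacement, which become visible when the composition of the $Z$ groups changes with $u$. Balancing several powers of $x$ at once is much harder than balancing $x$.

**Empirical examples.** Consider BZB's example in which $W$ is a school voucher lottery and $Z$ is an earlier test score. The voucher may raise attendance by the same amount at every score, given ability. Alternatively, the score may never be disclosed, so that it predicts attendance only because it measures ability. Joint relevance fails in both cases, while Proposition 1 gives conditions for identification in each. In fuzzy difference-in-differences, $W$ is time and $Z$ is the group, and Theorem 3 characterizes local identification with two periods.

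**Related literature.** The model extends that of Chernozhukov and Hansen (2005). Vuong and Xu (2017) and Feng (2024) use monotonicity across quantiles to weaken rank conditions. Following a solution from the end of the support, as I do, is the method of Feng (2024) and BZB, who both require a Jacobian of full rank. Bruneel-Zupanc (2025) allows a valid instrument to be irrelevant at finitely many quantiles. Gao and Wang (2023) and Liu et al. (2026) use included instruments under functional form restrictions on the outcome or on selection.

Identification through higher derivatives is known in parametric models (Sargan, 1983; Dovonon and Renault, 2013). Constant rank conditions go back to Rothenberg (1971), and the moment matching below resembles arguments for finite mixtures (Chen, 1995). Section 3 draws on web geometry: Bol's (1932) bound on abelian relations, Abel's addition theorem, and Lie's (1882) theorem on double translation surfaces, with an argument going back to Darboux. These results are classical; see Pereira and Pirio (2015, Chapters 2–4). I prove the versions needed. The contribution of that section is to show that they govern identification in this model.

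**Outline.** Section 2 presents the model and point identification. Section 3 studies pooled relevance and the limits of the results. Section 4 concludes. Proofs are in the Appendix.

## 2 Quantile model with higher-order relevance

### 2.1 The model

Let $D,W,Z$ have finite supports $\mathcal D,\mathcal W,\mathcal Z$, each labelled $1,2,\dots$, with $|\mathcal D|,|\mathcal W|\ge2$ and $\mathbb P(W=w,Z=z)>0$ for all $w,z$. The model is
$$
Y=Y_{DW},\qquad Y_{dw}=h(d,w,U),\qquad U\sim\mathcal U[0,1],\qquad U\perp\!\!\!\perp W\mid Z, \tag{1}
$$
where each $h(d,w,\cdot)$ is continuous and strictly increasing on $(0,1)$. The distribution of $(Y,D,W,Z)$ is observed. A pair $i=(d,w)$ is called a *cell*, and $n=|\mathcal D||\mathcal W|$ is the number of cells. Write
$$p_{d|u,w,z}=\mathbb P(D=d\mid U=u,W=w,Z=z).$$

**Assumption 2.1 (Regularity).** Given $Z=z$, $U$ has a continuous positive density $f_z$ on $[0,1]$. Each $p_{d|u,w,z}$ is continuous in $u\in[0,1]$. In every cell, the support of $U$ is $[0,1]$.

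This holds under the hypotheses of BZB's Theorem 1. The entries of their $M(u)$ are defined only where $f_z(u)>0$, so I read positivity as part of those hypotheses.

### 2.2 System of equations

A *solution* is a pair $(\tilde h,\tilde F)$, with each $\tilde h(d,w,\cdot)$ nondecreasing, such that for all $s\in(0,1)$ and all $w,z$,
$$
\begin{aligned}
\tilde F(s|z)&=\sum_d\mathbb P\big(Y\le\tilde h(d,w,s),D=d\mid W=w,Z=z\big),\\
s&=\sum_z\tilde F(s|z)\,\mathbb P(Z=z).
\end{aligned}\tag{2}
$$
This is BZB's system. It is solved by $(h,F_{U|Z})$ and by every observationally equivalent model. Note that $\tilde h$ determines $\tilde F$. An *$\eta$-solution* satisfies each equation up to an error of at most $\eta$.

The *path* of $\tilde h$ records the true ranks of its quantiles:
$$t_i(s)=\mathbb P\big(Y_i\le\tilde h(i,s)\big),\qquad t(0)=\mathbf 0,\quad t(1)=\mathbf 1.$$
Put $\operatorname{dist}(\tilde h,h)=\sup_{i,s}|t_i(s)-s|$, which vanishes only if $\tilde h=h$. The function $h$ is *point identified* if it is the only solution. It is *locally identified* if it is the only solution within some positive distance of itself.

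For $t\in[0,1]^n$ and $w\ge2$, define $H(t)=\mathbb P(U\le t_{DW})$ and
$$\Phi_{wz}(t)=\mathbb P(U\le t_{D1}\mid W=1,Z=z)-\mathbb P(U\le t_{Dw}\mid W=w,Z=z).$$
System (2) says that $\Phi(t(s))=0$ and $H(t(s))=s$. The true path is $t(s)=s\mathbf 1$.

Let $A(u)$ be the Jacobian of $\Phi$ at $u\mathbf 1$, with columns $v_i(u)$. Then
$$
(A(u)x)_{wz}=f_z(u)\Big(\sum_dp_{d|u,1,z}\,x_{d1}-\sum_dp_{d|u,w,z}\,x_{dw}\Big),\qquad
\Phi(t)=\sum_i\int_0^{t_i}v_i, \tag{3}
$$
and $A(u)\mathbf 1=0$.

BZB's $M(u)$ is the matrix of the following linear system in $(x,c)$:
$$\sum_dp_{d|u,w,z}\,x_{dw}=c_z\ \text{ for all }w,z,\qquad \sum_z\mathbb P(Z=z)c_z=0.$$
The first equations can be solved for $c$ exactly when $x\in\ker A(u)$. The last one removes one dimension, since it fails at $x=\mathbf 1$. Hence
$$\dim\ker M(u)=\dim\ker A(u)-1. \tag{4}$$

### 2.3 A structured example

Let $D$ and $W$ be binary, let $|\mathcal Z|=3$ and $f_z\equiv1$, and set
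$$
p_{1|u,1,z}=\pi_z(u),\qquad p_{1|u,2,z}=\pi_z(u)+\tfrac14,\qquad \pi(u)=\big(\tfrac14,\tfrac12,\tfrac{1+u}4\big). \tag{5}
$$
There is no interaction between $W$ and $Z$, and $M(u)$ is singular for every $u$.

Order the cells as $(11,21,12,22)$. The equations for $z=1,2$ are linear. Their solutions are $t=u\mathbf 1+\varepsilon a$ with $a=(\frac54,\frac14,1,0)$. On this plane, the equation for $z=3$ reads
$$
\Big[u+\frac\varepsilon4+\frac\varepsilon4\Big(1+u+\frac{3\varepsilon}4\Big)\Big]-\Big[u+\frac\varepsilon4\Big(2+u+\frac\varepsilon2\Big)\Big]=\frac{\varepsilon^2}{16}=0. \tag{6}
$$
Thus $\varepsilon=0$. The model is point identified by a second-order term.

### 2.4 Identification of the model

Let $x^j$ denote the coordinatewise power of $x\in\mathbb R^n$. Let $E_j(u)$ be the span of the columns of $A(u),A'(u),\dots,A^{(j-1)}(u)$, with $E_0(u)=\{0\}$. Define
$$K_j(u)=\{x\in\mathbb R^n: A^{(j-1)}(u)x\in E_{j-1}(u)\}.$$

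**Assumption 2.2 (Relevance of order $r$).** $A$ is $r-1$ times continuously differentiable on $[0,1]$, and:

(i) for each $j<r$, the dimension of $E_j(u)$ does not depend on $u$;

(ii) for every $u\in[0,1]$, if $x^j\in K_j(u)$ for $j=1,\dots,r$, then $x$ is a multiple of $\mathbf 1$.

For $r=1$, part (i) is vacuous and, by (4), part (ii) says that $M(u)$ has full column rank.

To interpret higher orders, say that $W$ *has a first stage at $u$* if $A(u)\mathbf 1_S\ne0$ for every nonempty proper set $S$ of cells. With binary $D,W$ and positive probabilities, this means that $p_{1|u,1,z}\neq p_{1|u,2,z}$ for some $z$, and $p_{1|u,1,z}\ne p_{2|u,2,z}$ for some $z$. It requires no effect of $Z$. If $A(u)\mathbf 1_S=0$ on an interval, the ranks in $S$ can be moved freely there, and even local identification fails (Lemma A.2).

**Proposition 1.** *Let Assumption 2.1 hold, with $f=(f_z)_z$ and the selection probabilities smooth in $u$. Assumption 2.2 holds in each of the following cases, where the conditions are required for every $u\in[0,1]$.*

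*(i) (Informative proxy, $r=\delta+1$.) The kernel of $M(u)$ has constant dimension $\delta$, $W$ has a first stage, and $\dim E_{\delta+1}(u)=(\delta+1)\dim E_1(u)$.*

*(ii) (No interaction, $r=2$.) $D$ and $W$ are binary, $p_{1|u,1,z}=\pi_z(u)$, and $p_{1|u,2,z}=\pi_z(u)+b(u)$ with $b(u)\ne0$. The three functions of $z$*
$$1,\qquad \pi_z,\qquad 2\pi_z'+(2\pi_z+b-1)f_z'/f_z$$
*are linearly independent.*

*(iii) (Irrelevant $Z$.) The probabilities $p_{d|u,w,z}=p_{d|u,w}>0$ do not depend on $z$, and the vectors $f(u),f'(u),\dots,f^{(r-1)}(u)$ are linearly independent. In addition, either*

- *$r=2|\mathcal D|-1$ and $W$ has a first stage, or*
- *$r=4$ and $1-p_{1|u,1}<p_{d|u,w}$ for all $d$ and all $w\geq2$.*

The independence condition in (iii) holds if $|\mathcal Z|\ge r$ and $Z$ given $U$ follows a multinomial logit with distinct slopes in $u$, by the Vandermonde determinant. The last case describes a control arm in which few individuals leave the default treatment. It applies with $|\mathcal W|=2$, $|\mathcal Z|=4$ and any $|\mathcal D|$. At each quantile, system (2) then has 9 equations for $2|\mathcal D|+4$ unknowns.

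**Theorem 1 (Identification).** *Let Assumptions 2.1 and 2.2 hold for some $r\ge1$. Then $h$ and $F_{U|Z}$ are point identified. Moreover, there is a constant $C$, depending only on the true model, such that every $\eta$-solution satisfies*
$$\operatorname{dist}(\tilde h,h)\le C\eta^{1/r}.$$

The proof is in Appendix A. It first shows that $\Phi$ has no zeros near the diagonal other than the diagonal itself. A path starts on the diagonal and cannot jump, so it stays there.

The assumptions concern only the true model. Competing solutions need not be smooth, or have additive selection, or have an irrelevant $Z$. The researcher therefore does not impose these features.

The bound also applies to estimation. In a random sample of size $N$, the probabilities in (2) are estimated uniformly at rate $N^{-1/2}$. An estimator that minimizes the largest sample violation of (2), up to $O_{\mathbb P}(N^{-1/2})$, is therefore within distance $O_{\mathbb P}(N^{-1/(2r)})$ of $h$.

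## 3 Identification under pooled relevance

### 3.1 Identification with discrete $D$ and $W$

I now let the rank of $M(u)$ vary freely, including at the endpoints.

**Assumption 3.1 (Analyticity).** The functions $f_z$ and $p_{d|\cdot,w,z}$ are positive on $[0,1]$ and extend analytically to a neighborhood of it.

For a partition $\mathcal S$ of the cells, define the *pooled rank*
$$\rho(\mathcal S)=\dim\operatorname{span}\{A(u)\mathbf 1_S:\ u\in[0,1],\ S\in\mathcal S\}.$$
Write $\rho$ for its value at the partition into single cells. The number $\rho$ is observable. With binary $W$, it is the number of linearly independent functions $(y,d,w)\mapsto\mathbb P(Y\le y,D=d\mid W=w,Z=z)$ as $z$ varies. It can be large merely because the distribution of $U$ differs across $z$.

**Assumption 3.2 (Pooled relevance).** For every partition $\mathcal S$ into $k\ge2$ blocks, $\rho(\mathcal S)>\binom{k-1}2$.

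This condition extends to solutions that are not differentiable. Put $\Phi_S(t)=\sum_{i\in S}\int_0^{t_i}v_i$. A solution *satisfies pooled relevance* if, for every such partition and every nondegenerate interval $J$, the increments
$$\Phi_S(t(s))-\Phi_S(t(s')),\qquad s,s'\in J,\ S\in\mathcal S,$$
span a space of dimension greater than $\binom{k-1}2$. For the true solution, this is Assumption 3.2, by analyticity.

**Theorem 2 (Local and finite identification).** *Under Assumptions 3.1 and 3.2, $h$ is locally identified among all solutions. Only finitely many solutions satisfy pooled relevance.*

The proof is in Appendix B. A failure of either conclusion produces a surface on which $\Phi$ vanishes. Each component of $\Phi$ is a sum of functions of one coordinate, and a surface can satisfy only a limited number of independent relations of this form.

### 3.2 Identification when $|\mathcal D|=|\mathcal W|=2$

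In BZB's leading case, the failures can be listed completely.

**Theorem 3 (Characterization).** *Let $|\mathcal D|=|\mathcal W|=2$ and let Assumption 3.1 hold. Then $h$ fails to be locally identified if and only if at least one of the following holds.*

*(a) Either $p_{1|u,1,z}=p_{1|u,2,z}$ for all $u,z$, or $p_{1|u,1,z}=p_{2|u,2,z}$ for all $u,z$.*

*(b) For two distinct cells $i,j$, a fixed line through the origin contains $v_i(u)$ and $v_j(u)$ for all $u$.*

*(c) $\rho\le2$.*

*(d) $\rho=3$, the matrix $M(u)$ is rank deficient for every $u$, and there is a homogeneous quartic polynomial $Q$ such that*
$$v_i\times v_i'=\nabla Q(v_i)\not\equiv0\qquad\text{for each of the four cells.} \tag{7}$$
*Here the span of all the $v_i(u)$ is identified with $\mathbb R^3$, and $\times$ is the cross product.*

The proof is in Appendix C. The basis chosen in (d) is immaterial: (7) says that $\det(v_i,v_i',\cdot)$ is the differential of $Q$ at $v_i$, and a change of basis rescales the determinant.

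In case (a), $W$ has no first stage. In case (b), $Y$ is independent of $Z$ within each of two cells, and the two treatment probabilities are proportional as functions of $z$. Case (c) includes every model with binary $Z$. Case (d) is the exceptional family given by Lie's double translation surfaces.

In particular, a first stage for $W$ is necessary and sufficient for local identification whenever $\rho\ge4$ and $Y$ depends on $Z$ within at least three cells. Both requirements concern the observed distribution only.

### 3.3 Limits of the results

**Proposition 2.** *There are models satisfying Assumption 3.1 with the following properties.*

*(i) For $|\mathcal W|=2$ and any given $|\mathcal D|\ge2$: $\rho=\binom{n-1}2$, all the other inequalities in Assumption 3.2 hold, and $h$ is not locally identified.*

*(ii) For $|\mathcal D|=|\mathcal W|=2$: Assumption 3.2 holds, Assumption 2.2(ii) holds with $r=2$, and $M(u)$ has full column rank except for a rank-one deficiency at two interior points. Yet $h$ is not point identified.*

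The proof is in Appendix D. Part (i) shows that the threshold in Assumption 3.2 cannot be lowered. With $|\mathcal D|=2$, it also shows that case (d) of Theorem 3 cannot be omitted.

Part (ii) shows that the constant rank condition cannot be deleted from Theorem 1, and that Theorems 2 and 3 cannot conclude point identification. It also shows that rank-one deficiencies at finitely many quantiles, a relaxation mentioned by BZB after their rank assumption, cannot be allowed in this model without further conditions.

## 4 Conclusion

Joint relevance is one of several sources of identification with quasi-IVs. The dependence of $Z$ on $U$, which makes $Z$ an invalid instrument, can take its place. The results here are confined to discrete treatments. Inference under an unknown order of relevance remains open, as does a complete characterization with more than four cells.

# Appendix

Throughout, $|\cdot|$ applied to a vector is the maximum norm, and $\operatorname{osc}(t)=\max_it_i-\min_it_i$. Put
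$$\Sigma=\{t\in[0,1]^n:\Phi(t)=0\},\qquad \Delta=\{u\mathbf 1:u\in[0,1]\}\subset\Sigma.$$

## A Proof of the results of Section 2

### A.1 Two lemmas on paths

**Lemma A.1.** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the path of any $\eta$-solution satisfies, for $s,s'\in[0,1]$,*
$$|\Phi(t(s))|\le2\eta,\qquad |H(t(s))-s|\le2\eta,\qquad |t(s')-t(s)|\le\omega(|s'-s|+4\eta).$$
*In particular, the path of a solution is continuous and injective.*

*Proof.* Differencing the first line of (2) across $w$ gives the first bound. Averaging it over $(W,Z)$ and using the second line gives the second.

Write $H(t)=\sum_iH_i(t_i)$, where $H_i(u)=\mathbb P(U\le u,(D,W)=i)$. Each $t_i$ is nondecreasing, so for $s<s'$,
$$0\le H_i(t_i(s'))-H_i(t_i(s))\le s'-s+4\eta.$$
Each $H_i$ is continuous and strictly increasing on $[0,1]$. Take for $\omega$ a common modulus of continuity of their inverses. ∎

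**Lemma A.2.** *A continuous curve in $\Sigma$ from $\mathbf 0$ to $\mathbf 1$ with strictly increasing coordinates is, after reparametrization, the path of a model that satisfies (1) and generates the same data.*

*Consequently, $h$ is not locally identified if there is a smooth map $T(u,\varepsilon)\in\Sigma$, defined near $(u_0,0)$ with $0<u_0<1$, such that $T(u,0)=u\mathbf 1$ and $T(u_0,\varepsilon)\notin\Delta$ for small $\varepsilon\ne0$.*

*Proof.* Parametrize the curve so that $H(t(s))=s$. Set $\tilde h(i,s)=h(i,t_i(s))$ and $\tilde U=t_{DW}^{-1}(U)$. Then $Y=\tilde h(D,W,\tilde U)$ and $\tilde U$ is uniform. The equation $\Phi(t(s))=0$ says that $\tilde U\perp\!\!\!\perp W\mid Z$.

For the second claim, take a smooth $\chi$ supported near $u_0$ with $\chi(u_0)=1$. Consider the curves $u\mapsto T(u,\varepsilon\chi(u))$, extended by $u\mathbf 1$. They leave $\Delta$, and they converge to $u\mapsto u\mathbf 1$ in $C^1$ as $\varepsilon\to0$. Their coordinates are therefore strictly increasing for small $\varepsilon$, and the resulting solutions converge to $h$. ∎

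If $A(u)\mathbf 1_S=0$ on an interval, the lemma applies with $T=u\mathbf 1+\varepsilon\mathbf 1_S$.

### A.2 Proof of Theorem 1

*Step 1.* I claim that there are $c,\gamma>0$ such that
$$|\Phi(t)|\ge c\operatorname{osc}(t)^r\qquad\text{for all }t\in[0,1]^n\text{ with }\operatorname{osc}(t)\le\gamma. \tag{8}$$
Otherwise there are points $t^{(m)}$ with $0<\varepsilon_m=\operatorname{osc}(t^{(m)})\to0$ and $\Phi(t^{(m)})=o(\varepsilon_m^r)$. Write $t^{(m)}=u_m\mathbf 1+\varepsilon_mx_m$, where $u_m=\min_it_i^{(m)}$. Along a subsequence, $u_m\to u$ and $x_m\to x$, with $\min_i x_i=0$ and $\max_i x_i=1$.

Fix $j\le r$. By (3) and the uniform continuity of $A^{(j-1)}$,
$$\Phi(t^{(m)})=\sum_{l=1}^j\frac{\varepsilon_m^l}{l!}A^{(l-1)}(u_m)\,x_m^l+o(\varepsilon_m^j).$$
Let $\Pi(u)$ be the orthogonal projection onto $E_{j-1}(u)^\perp$. It is continuous in $u$ by Assumption 2.2(i). Applying $\Pi(u_m)$ removes the terms with $l<j$. Dividing by $\varepsilon_m^j$ and taking limits gives
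$$\Pi(u)A^{(j-1)}(u)x^j=0.$$
Thus $x^j\in K_j(u)$ for every $j\le r$, contradicting Assumption 2.2(ii).

*Step 2.* Choose $\eta_0\in(0,1)$ with $\omega(5\eta_0)\le\gamma/4$ and $(2\eta_0/c)^{1/r}\le\gamma/2$. Consider an $\eta$-solution with $\eta\le\eta_0$.

Suppose that $\operatorname{osc}(t(s))\le\gamma/2$, as is true at $s=0$. For $s'\in[s,s+\eta_0]\cap[0,1]$, Lemma A.1 gives $\operatorname{osc}(t(s'))\le\gamma$. Then (8) gives
$$\operatorname{osc}(t(s'))\le(2\eta/c)^{1/r}\le\gamma/2.$$
By induction, this bound holds on all of $[0,1]$.

*Step 3.* Since $H$ is increasing and $H(u\mathbf 1)=u$, we have $\min_it_i\le H(t)\le\max_it_i$. Hence
$$|t_i(s)-s|\le(2\eta/c)^{1/r}+2\eta.$$
This proves the bound for $\eta\le\eta_0$. Larger $\eta$ are covered by increasing $C$, since $\operatorname{dist}\le1$. Taking $\eta=0$ gives $\tilde h=h$, and (2) then gives $\tilde F=F_{U|Z}$. ∎

### A.3 Proof of Proposition 1

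Suppose that locally $A=BG$, where $B$ and $G$ are smooth and $G$ has full row rank. By Leibniz's rule and induction, $E_j$ is spanned by the columns of $B,\dots,B^{(j-1)}$, and
$$A^{(j-1)}x\equiv B^{(j-1)}Gx\pmod{E_{j-1}}.$$
If the columns of $B,\dots,B^{(r-1)}$ are jointly independent, then Assumption 2.2(i) holds and
$$K_1=\dots=K_r=\ker G. \tag{9}$$

*(i)* By (4), $A$ has constant rank. Locally, let $B$ consist of a maximal independent set of its columns, and let $G=(B^\top B)^{-1}B^\top A$. The hypothesis on $E_{\delta+1}$ gives the independence needed for (9).

If $x^j\in K_j$ for $j\le\delta+1$, then $\mathbf 1,x,\dots,x^{\delta+1}$ lie in $\ker A$, which has dimension $\delta+1$. By the Vandermonde determinant, $x$ takes at most $\delta+1$ distinct values. The indicator of each level set of $x$ is then a polynomial in $x$ of degree at most $\delta$, so it lies in $\ker A$. The first stage condition forces $x$ to be constant.

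*(ii)* Here $(Ax)_z=f_z\pi_z\,\ell_1(x)+f_z\,\ell_2(x)$, where
$$\ell_1(x)=x_{11}-x_{21}-x_{12}+x_{22},\qquad \ell_2(x)=x_{21}-x_{22}-b(x_{12}-x_{22}).$$
Thus $E_1=\operatorname{span}(f\pi,f)$ has dimension two, and $K_1=\operatorname{span}(\mathbf 1,a)$ with $a=(1+b,b,1,0)$.

For $x=c\mathbf 1+\lambda a$, we have $\ell_1(x^2)=2b\lambda^2$ and $\ell_2(x^2)=b(b-1)\lambda^2$. Modulo $E_1$,
$$A'x^2\equiv\lambda^2b\big[2(f\pi)'+(b-1)f'\big]=\lambda^2b\,f\big[2\pi'+(2\pi+b-1)f'/f\big],$$
with products taken coordinatewise. By hypothesis, this lies in $E_1$ only if $\lambda=0$.

*(iii)* Take $B=I_{|\mathcal W|-1}\otimes f$ and $(Gx)_w=\mathbb E X_1-\mathbb EX_w$, where $X_w$ equals $x_{dw}$ with probability $p_{d|u,w}$. By (9), the conditions $x^j\in K_j$ say that all the $X_w$ have the same first $r$ moments.

Let $r=2|\mathcal D|-1$. Any two of these laws have at most $2|\mathcal D|$ atoms in total, so they coincide, by the Vandermonde determinant. Hence $A\mathbf 1_S=0$ for every level set $S$ of $x$, and $x$ is constant.

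Let $r=4$. Subtract a constant from $x$ so that $x_{11}=0$, which preserves equality of moments. For $w\ge2$,
$$\min_dp_{d|u,w}\ \mathbb EX_w^4\le(\mathbb EX_w^2)^2=(\mathbb EX_1^2)^2\le(1-p_{1|u,1})\,\mathbb EX_1^4.$$
The first inequality drops the cross terms of the square, and the second is Cauchy–Schwarz. Since $\mathbb EX_w^4=\mathbb EX_1^4$, the hypothesis forces both to vanish. Thus $x=0$. ∎

## B Proof of Theorem 2

The count in the next lemma is Bol's.

**Lemma B.1.** *Let Assumption 3.1 hold, and let $\mathcal N\subset\Sigma$ be a connected analytic submanifold of dimension at least two. There are a partition $\mathcal S$ into $k\ge2$ blocks and a linear space $E$ with $\dim E\le\binom{k-1}2$ such that each $\Phi_S$, $S\in\mathcal S$, is constant modulo $E$ on the closure of $\mathcal N$.*

*Proof.* If some coordinate $t_i$ is constant on $\mathcal N$, take the blocks $\{i\}$ and its complement, and $E=\{0\}$.

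Otherwise, each $dt_i$ is nonzero on a dense open subset of $\mathcal N$. Put $i$ and $j$ in the same block when $dt_i\wedge dt_j\equiv0$ on $\mathcal N$. This is an equivalence relation, and $k\ge2$ because $\dim\mathcal N\ge2$.

Choose one coordinate $\tau_S$ in each block. By analyticity, there is a point $t^*$ at which the $d\tau_S$ are pairwise independent. Near $t^*$, every coordinate in $S$ is an analytic function of $\tau_S$. So $\Phi_S=F_S(\tau_S)$ for an analytic $F_S$, and
$$\sum_SF_S(\tau_S)=0.$$

Let $E$ be the span of the values of all the $F_S'$. Let $\Lambda_j$ be the space of linear forms on $E$ that annihilate $F_S^{(l)}(\tau_S^*)$ for all $S$ and $1\le l\le j$, with $\Lambda_0=E^*$. For $\nu\in\Lambda_{j-1}$, the terms of degree $j$ in the last identity give
$$\sum_S\nu\big(F_S^{(j)}(\tau_S^*)\big)\,(d\tau_S)^j=0. \tag{10}$$
Any set of at most $j+1$ of the powers $(d\tau_S)^j$ is linearly independent. To see this, restrict to a plane on which the forms remain pairwise independent, and use the Vandermonde determinant. Therefore
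$$\dim(\Lambda_{j-1}/\Lambda_j)\le\max(k-1-j,0). \tag{11}$$
Analyticity gives $\bigcap_j\Lambda_j=\{0\}$, so summing (11) gives $\dim E\le\binom{k-1}2$.

Finally, $\Phi_S$ is constant modulo $E$ near $t^*$. This extends to $\mathcal N$ by analyticity, and to its closure by continuity. ∎

I use the following theorem of Łojasiewicz (1964). Given finitely many compact semianalytic subsets of $\mathbb R^n$, there is a triangulation in which each is a finite subcomplex and each open simplex is a connected analytic submanifold. Fix such a triangulation for $\Sigma$, $\Delta$ and $\{\mathbf 0,\mathbf 1\}$.

**Lemma B.2.** *If $h$ is not locally identified, some open simplex $\mathcal N\subset\Sigma$ of dimension at least two has a segment of $\Delta$ in its closure. The partition given by Lemma B.1 then satisfies $\rho(\mathcal S)\le\binom{k-1}2$.*

*Proof.* Suppose that there is no such simplex. Then each of the finitely many open edges $e$ of $\Delta$ is open in $\Sigma$. So the path of any solution close enough to $h$ meets all of them.

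Let $(s_1,s_2)$ be a component of $t^{-1}(e)$. The points $t(s_1)$ and $t(s_2)$ are endpoints of $e$, and they are distinct because $t$ is injective. Hence the path covers $e$, and therefore all of $\Delta$. But $t(s)=u\mathbf 1$ implies $s=H(t(s))=u$. So the solution is $h$, and $h$ is locally identified.

For the last claim, differentiating $\Phi_S$ along the segment gives $A(u)\mathbf 1_S\in E$ on an interval. By analyticity, this holds on $[0,1]$. ∎

*Proof of Theorem 2.* Lemma B.2 and Assumption 3.2 give local identification.

Now take a solution that satisfies pooled relevance, and an open simplex $\mathcal N\subset\Sigma$ of dimension at least two. By Lemma B.1, the closed set $\{s:t(s)\in\overline{\mathcal N}\}$ contains no interval. There are finitely many simplices, so $t(s)$ lies in the one-skeleton of $\Sigma$ for a dense set of $s$. By continuity, it does so for every $s$.

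The argument of Lemma B.2, applied within this finite graph, shows that the image of $t$ is a union of closed edges. There are finitely many such images, and $H(t(s))=s$ fixes the parametrization of each.

Pooled relevance also prevents any $t_i$ from being constant on an interval, as the partition into $\{i\}$ and its complement shows. Hence $0<t_i(s)<1$ for $0<s<1$, and the path determines $\tilde h(i,s)=h(i,t_i(s))$. ∎

## C Proof of Theorem 3

### C.1 Notation

Let $E$ be the span of all the $v_i(u)$. Take the sum of the entries as the first coordinate on $E$, and let $\mu_i$ be its value at $v_i$. By (3), $\mu_{d1}>0>\mu_{d2}$. I also number the cells $1,\dots,4$ when convenient.

When $\rho=3$, write $v_i=\mu_i(1,\xi_i,\zeta_i)$ and consider the plane curves $\Gamma_i=(\xi_i,\zeta_i)$. With $q=Q(1,\cdot,\cdot)$,
$$v\times v'=\mu^2(\xi\zeta'-\zeta\xi',\,-\zeta',\,\xi'),\qquad \nabla Q(v)=\mu^3(4q-\xi q_\xi-\zeta q_\zeta,\,q_\xi,\,q_\zeta).$$
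So the equality in (7) is equivalent to
$$q(\Gamma_i)=0,\qquad \xi_i'=\mu_iq_\zeta(\Gamma_i),\qquad \zeta_i'=-\mu_iq_\xi(\Gamma_i). \tag{12}$$
If $\Gamma_i(t_i)$ lies on a moving line $\xi=\alpha\zeta+\beta$, differentiation gives
$$(\xi_i'-\alpha\zeta_i')\,dt_i=\zeta_i\,d\alpha+d\beta. \tag{13}$$
I also use Lagrange's identity. For distinct $\zeta_1,\dots,\zeta_l$, the sum
$$\sum_i\zeta_i^{\,j}\Big/\prod_{i'\ne i}(\zeta_i-\zeta_{i'})$$
is zero for $0\le j\le l-2$. For larger $j$, it is the complete symmetric polynomial of degree $j-l+1$.

### C.2 Necessity

Suppose that $h$ is not locally identified, and take $\mathcal N$ and $\mathcal S$ from Lemma B.2.

If $k=2$, then $A\mathbf 1_S\equiv0$. By the signs of the $\mu_i$, each block contains one cell for each value of $W$, which gives (a). If $k=3$, two blocks are single cells and $\rho(\mathcal S)\le1$, which gives (b). If $k=4$, then $\rho\le3$. So either (c) holds, or $k=4$ and $\rho=3$. Assume the latter.

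*Step 1: $\mathcal N$ is parametrized by lines.* On $\mathcal N$ we have $\sum_iv_i(t_i)\,dt_i=0$, so the matrix $[v_i(t_i)]$ has rank at most two. This extends to the segment of $\Delta$, and by analyticity to all of $\Delta$. By (4), $M(u)$ is always rank deficient.

Since $\rho=3$, the bounds (11) are equalities at $t^*$, so $\dim\Lambda_1=1$ and $\Lambda_2=\{0\}$. Thus $[v_i(t_i^*)]$ has rank two, and its kernel is the tangent space of $\mathcal N$, which is a plane. No two columns are parallel. Otherwise, the differentials of the other two coordinates would both vanish on a nonzero tangent vector. Hence the $\Gamma_i(t_i^*)$ are four distinct collinear points.

Let $\nu$ span $\Lambda_1$. The numbers $\nu(v_i'(t_i^*))$ are not all zero. By (10) and the independence of any three of the $(dt_i)^2$, none is zero. So each $\Gamma_i$ crosses the common line transversally.

Choose coordinates in which this line is $\xi=0$. Each nearby line meets $\Gamma_i$ at a unique parameter $t_i(\alpha,\beta)$ near $t_i^*$. By (13),
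$$\mu_i\,dt_i=\lambda_i(\zeta_i\,d\alpha+d\beta),\qquad \lambda_i=\frac{\mu_i}{\xi_i'-\alpha\zeta_i'}\ne0.$$
Since $\zeta_1\ne\zeta_2$, the map $(\alpha,\beta)\mapsto(t_1,t_2)$ is a local diffeomorphism. The pair $(t_1,t_2)$ is a chart of $\mathcal N$, on which the four points stay collinear. Hence $(\alpha,\beta)\mapsto t(\alpha,\beta)$ parametrizes $\mathcal N$ near $t^*$.

*Step 2: the quartic.* Put $m_j=\sum_i\lambda_i\zeta_i^j$. The form
$$\sum_i\zeta_i^j\mu_i\,dt_i=m_{j+1}\,d\alpha+m_j\,d\beta$$
is closed, because each summand involves a single $t_i$. It vanishes for $j=0,1$. Therefore
$$m_0=m_1=m_2=0,\qquad \partial_\beta m_{j+1}=\partial_\alpha m_j.$$
It follows that $\partial_\beta^{j+1}m_{3+j}=\partial_\alpha^{j+1}m_2=0$. So $m_{3+j}$ is a polynomial in $\beta$ of degree at most $j$.

The three vanishing sums give $\lambda_i=m_3/\prod_{i'\ne i}(\zeta_i-\zeta_{i'})$, so $m_3\ne0$. By Lagrange's identity, $m_{3+j}/m_3$ is the complete symmetric polynomial of degree $j$ in the $\zeta_i$. The elementary symmetric polynomials are weighted homogeneous polynomials in the complete ones. So the $j$th elementary one is also a polynomial of degree at most $j$ in $\beta$.

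Set $\alpha=0$, so that $\xi_i=\beta$ and $m_3$ is constant. Then
$$q(\xi,\zeta)=\frac1{m_3}\prod_{i=1}^4\big(\zeta-\zeta_i(t_i(0,\xi))\big)$$
is a polynomial of degree four. It vanishes on an arc of each $\Gamma_i$, where $q_\zeta=1/\lambda_i=\xi_i'/\mu_i\ne0$. Differentiating $q(\Gamma_i)=0$ gives the last equation in (12). Thus (7) holds on an interval for each $i$, and on $[0,1]$ by analyticity. This is (d).

### C.3 Sufficiency

In each case I construct the map $T$ of Lemma A.2.

*Case (a).* Take $T=u\mathbf 1+\varepsilon\mathbf 1_S$, with $S=\{11,12\}$ or $S=\{11,22\}$.

*Case (b).* Set $t_i=u+\varepsilon$, and keep the two coordinates other than $i,j$ equal to $u$. Then $\Phi=0$ is a single scalar equation. It can be solved for $t_j$ near $u$ because $v_j\ne0$.

*Case (c).* Suppose first that $\operatorname{rank}A(u_0)=\rho$ at some interior $u_0$. Then $\Phi$ is a submersion into $E$ near $u_0\mathbf 1$. So $\Sigma$ is locally a manifold of dimension at least two that contains a segment of $\Delta$, and $T$ exists.

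Otherwise, $\rho=2$ and $A$ has rank one. Then $v_i=\mu_i(1,\zeta)$ for a common nonconstant function $\zeta$. Pick an interior $u_0$ with $\zeta'(u_0)\ne0$. For $t=u\mathbf 1+\varepsilon x$ with $\varepsilon\neq0$, the equation $\Phi=0$ is equivalent to
$$\varepsilon^{-1}\sum_i\int_u^{u+\varepsilon x_i}\mu_i=0,\qquad \varepsilon^{-2}\sum_i\int_u^{u+\varepsilon x_i}\mu_i\,(\zeta-\zeta(u))=0.$$
The left sides extend analytically to $\varepsilon=0$, where they equal $\sum_i\mu_ix_i$ and $\frac12\zeta'\sum_i\mu_ix_i^2$.

These two expressions vanish when the two-point laws with atoms $x_{dw}$ and weights proportional to $|\mu_{dw}|$, for $w=1,2$, have the same mean and variance. Choose $x$ so that both have mean zero and variance one at $u_0$. The vectors $(\mu_i)$ and $(\mu_ix_i)$ are then independent. The implicit function theorem gives a nearby solution $x(u,\varepsilon)$, and we take $T=u\mathbf 1+\varepsilon x(u,\varepsilon)$.

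*Case (d).* If $v_i=\lambda v_j$ on an interval, with $\lambda$ a scalar function, then (7) gives $\lambda^2=\lambda^3$. So $\lambda=1$, and the two cells have the same $w$. This cannot happen for both values of $w$, since $\sum_iv_i=0$ would give $v_{11}=-v_{12}$. Label the cells so that the only possible coincidence is $v_1\equiv v_2$.

Since $\operatorname{rank}A(u)\le2$, the points $\Gamma_i(u)$ lie on a line $L(u)$. A given line can occur for only finitely many $u$, because $\rho=3$. Also, $q$ vanishes identically on at most four lines. So we can choose an interior $u_0$ at which:

- $q$ does not vanish identically on $L(u_0)$;
- every $\Gamma_i'$ is nonzero;
- the four points are distinct, except that $\Gamma_1=\Gamma_2$ if $v_1\equiv v_2$.

Choose coordinates in which $L(u_0)$ is $\xi=0$. For a nearby line, put $g(\zeta)=q(\alpha\zeta+\beta,\zeta)$, a nonzero polynomial of degree at most four. By (12), at a point of $\Gamma_i$ on that line,
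$$\xi_i'-\alpha\zeta_i'=\mu_i\,g'(\zeta_i). \tag{14}$$
If the four points are distinct, they give four simple roots of $g$.

Suppose instead that $v_1\equiv v_2$. Apply (13) and (14) along $L(u)$ for $u$ near $u_0$, and use $\sum_i\mu_i=\sum_i\mu_i\zeta_i=0$. This gives $\sum_i\mu_i^2g'(\zeta_i)=0$. Write $g=P\ell$, where $P=(\zeta-\zeta_1)(\zeta-\zeta_3)(\zeta-\zeta_4)$ and $\deg\ell\le1$. The same two vanishing sums show that $(2\mu_1,\mu_3,\mu_4)$ is proportional to $(1/P'(\zeta_i))_{i=1,3,4}$. Hence
$$\frac12\frac{\ell(\zeta_1)}{P'(\zeta_1)}+\frac{\ell(\zeta_3)}{P'(\zeta_3)}+\frac{\ell(\zeta_4)}{P'(\zeta_4)}=0.$$
Lagrange's identity gives the same equation with $1$ in place of $\frac12$, so $\ell(\zeta_1)=0$. Thus $\zeta_1$ is a double root, and $\zeta_3,\zeta_4$ are simple. By (14), $L(u)$ is the tangent to $\Gamma_1$.

In either situation, consider the line through $\Gamma_1(t_1)$ and $\Gamma_2(t_2)$, taken to be the tangent when the two points coincide. It depends analytically on $(t_1,t_2)$ near $(u_0,u_0)$, and it equals $L(u)$ at $(u,u)$. By (14), it crosses $\Gamma_3$ and $\Gamma_4$ transversally. The crossing parameters $t_3,t_4$ are analytic in $(t_1,t_2)$ and equal $u$ at $(u,u)$.

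For $t_1\ne t_2$, the four points give distinct roots of $g$. By (13) and (14),
$$d\Phi=\sum_iv_i\,dt_i=\sum_i\frac{(1,\ \alpha\zeta_i+\beta,\ \zeta_i)\,(\zeta_i\,d\alpha+d\beta)}{g'(\zeta_i)}=0.$$
The last equality is Lagrange's identity, since the numerators have degree at most two in $\zeta_i$. By continuity, $d\Phi=0$ on the whole neighborhood, so $\Phi=0$ there. Taking $(t_1,t_2)=(u,u+\varepsilon)$ defines $T$. ∎

## D Proof of Proposition 2

In both parts, $Z$ is uniform and $W$ is independent of $(U,Z)$. Since $W$ is binary, I index the components of $\Phi$ by $z$ alone. Then $\rho$ is the dimension of the span of the functions $\Phi_z$.

*(i)* Choose $a\in\mathbb R^n$ with distinct entries, such that the convex hulls of $\{a_{d1}\}$ and $\{a_{d2}\}$ have overlapping interiors. Put $V_j=\operatorname{span}(\mathbf 1,a,\dots,a^j)$. Let $\mathcal A$ be the space of functions
$$\varphi(t)=\sum_{j=1}^{n-2}c_j\cdot t^j,\qquad c_j\perp V_j.$$
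Its dimension is $\binom{n-1}2$, and its elements vanish at every point $u\mathbf 1+\varepsilon a$.

The space $\mathcal A$ contains $\varphi^0(t)=\sum_dp_{d1}t_{d1}-\sum_dp_{d2}t_{d2}$, where the $p_{\cdot w}$ are positive probability vectors that give $a$ the same mean. Let $e$ be the indicator of the cells with $w=1$. Take for $\{\Phi_z\}$ the vertices of a small full-dimensional simplex with centroid $\varphi^0$ in the hyperplane $\{\varphi\in\mathcal A:\varphi(e)=1\}$. They form a basis of $\mathcal A$. Define
$$f_zp_{d|u,1,z}=\partial_{d1}\Phi_z(u\mathbf 1),\qquad f_zp_{d|u,2,z}=-\partial_{d2}\Phi_z(u\mathbf 1).$$
These polynomials are positive on $[0,1]$. Their sums over $d$ agree across $w$, integrate to one, and average to one over $z$. So they define a model satisfying (1) and Assumption 3.1, with $\rho=\binom{n-1}2$. By Lemma A.2 with $T=u\mathbf 1+\varepsilon a$, it is not locally identified.

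Now let $\mathcal S$ have $k$ blocks, with $2\le k<n$, and let $\mathbb R^{\mathcal S}$ be the space of vectors constant on blocks. The function $u\mapsto\nabla\varphi(u\mathbf 1)\cdot\mathbf 1_S$ vanishes for all $S\in\mathcal S$ exactly when every $c_j$ is orthogonal to $\mathbb R^{\mathcal S}$. Hence
$$\rho(\mathcal S)=\sum_{j=1}^{n-2}\big[k-\dim(V_j\cap\mathbb R^{\mathcal S})\big].$$

To compute these dimensions, fix one entry of $a$ in each block and choose the other $n-k$ entries in turn. Each choice imposes one equation $g(a_i)=g(a_{i'})$ on polynomials $g$ of degree at most $j$. Except for finitely many choices, this lowers the dimension by one, unless only constants remain. Thus, for $a$ outside a proper algebraic set, and for all $\mathcal S$ and $j$,
$$\dim(V_j\cap\mathbb R^{\mathcal S})=\max(1,\ j+1-n+k).$$
For such $a$,
$$\rho(\mathcal S)=\sum_{j=1}^{n-2}\min(k-1,\ n-1-j)\ge\binom k2>\binom{k-1}2.$$

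*(ii)* Start from example (5), with $a=(\frac54,\frac14,1,0)$. Add $\kappa\psi(u)$ to $p_{1|u,2,3}$, where $\kappa>0$ is small and
$$\psi(u)=(u-\tfrac13)^2(u-\tfrac23)^2.$$
Add two values $z=4,5$ with $p_{1|u,1,z}=\frac38$, $p_{1|u,2,z}=\frac58$, $f_4(u)=\frac12+u$ and $f_5(u)=\frac32-u$. The variable $U$ remains uniform.

As before, $\Phi_1=\Phi_2=0$ defines the plane $t=u\mathbf 1+\varepsilon a$. The functions $\Phi_4$ and $\Phi_5$ vanish on it, because $(3,5,-5,-3)$ is orthogonal to $\mathbf 1$, $a$ and $a^2$. By (6),
$$\Phi_3(u\mathbf 1+\varepsilon a)=\frac{\varepsilon^2}{16}-\kappa\int_u^{u+\varepsilon}\psi. \tag{15}$$
So $\ker A(u)\subset\operatorname{span}(\mathbf 1,a)$, with equality exactly when $\psi(u)=0$. By (4), $M(u)$ has the stated ranks.

At the zeros of $\psi$ we also have $\psi'=0$, so $A$ and $A'$ take the same values as for $\kappa=0$. The computation in Proposition 1(ii) gives Assumption 2.2(ii) at these two points. It holds elsewhere because $M(u)$ has full rank.

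Assumption 3.2 holds for each $k$:

- For $k=2$, no nonconstant indicator lies in $\operatorname{span}(\mathbf 1,a)$.
- For $k=3$, some block is a single cell $i$. The first entry of $v_i$ is a nonzero constant and the fourth is not constant, so $\rho(\mathcal S)\ge2$.
- For $k=4$, the functions $\Phi_1,\Phi_2,\Phi_4$ are independent and vanish on the plane, while $\Phi_3$ does not. So $\rho\ge4$.

Finally, for small $\kappa$ and $u\in[0,1]$, the equation
$$\varepsilon=16\kappa\int_0^1\psi(u+\theta\varepsilon)\,d\theta$$
has a unique solution $\varepsilon(u)\in[-1,1]$, by contraction. By the implicit function theorem, this solution is smooth and is $O(\kappa)$ in $C^1$ norm. It vanishes exactly at $u=\frac13$ and $u=\frac23$, where its derivative also vanishes.

Take the curve equal to $u\mathbf 1+\varepsilon(u)a$ on $[\frac13,\frac23]$ and to $u\mathbf 1$ elsewhere. It is continuously differentiable, has strictly increasing coordinates, and lies in $\Sigma$ by (15). By Lemma A.2, it gives a second model that generates the same data. ∎
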